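\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\All}{\mathrm{All}}
\newcommand{\FP}{\textsc{FixedPoints}}
\newcommand{\Rr}{R_{\mathrm{root}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\unpack}{unpack}
\DeclareMathOperator{\Rt}{Rt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Fixed-Point Existence Problems for Ten-State Dynamical Systems Capture All of NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kosub proved that fixed-point existence for boolean dynamical systems is in $\PT$ or $\NP$-complete whenever the local transition functions range over a clone and the networks over a minor-closed class. He asked for an extension to larger domains. We show that no such dichotomy holds on ten or more states unless $\PT=\NP$. For every language $L\in\NP$ we prove the following.
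(1) On every finite domain with at least $10$ elements there is a clone, generated by three functions, whose fixed-point existence problem on unrestricted networks is polynomial-time Turing equivalent to $L$.
(2) On every finite domain with at least $30$ elements there is a clone, generated by five functions, for which this equivalence holds on every minor-closed class containing the planar graphs.
Both statements hold for lookup tables, formulas, and circuits. If $\PT\ne\NP$, it also follows that the tractability of a given finite set of functions on ten states is undecidable.
\end{abstract}

\section{Introduction}

{\em Background on fixed points.}
A finite discrete dynamical system places a variable with a finite domain on each vertex of a network. Each variable is updated by a local function of its own value and the values of its neighbors. The fixed points of the system are its equilibria. Deciding whether one exists is $\NP$-complete in general \cite{barrett}, so one would like to know which restrictions make the question easy.

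For the domain $\{0,1\}$, Kosub \cite{kosub} answered this for all composition-closed function classes (clones) $\F$ and all minor-closed graph classes $\G$. With lookup tables, the problem is $\NP$-complete when $\F$ includes all self-dual functions and $\G$ includes all planar graphs, and it is in $\PT$ in the remaining cases. With formulas or circuits, the graphs with a one-element vertex cover take the place of the planar graphs. His paper ends with the problem of extending these dichotomies to larger domains.

There is a natural reason to expect an extension. Solving arbitrary systems of equations over a fixed finite set of functions on a finite domain is a constraint satisfaction problem. It is therefore in $\PT$ or $\NP$-complete, by the theorem of Bulatov \cite{bulatov} and Zhuk \cite{zhuk}. Fixed-point equations are special only in that each variable is the left-hand side of exactly one equation.

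\medskip\noindent
{\em Contributions of the paper.}
We show that this restriction allows every level of complexity in $\NP$ to occur. Let $L\in\NP$.
\begin{itemize}
\item {\em Unrestricted networks.} For every $q\ge10$, some clone on $q$ states has a fixed-point existence problem that is polynomial-time Turing equivalent to $L$.
\item {\em Minor-closed network classes.} For every $q\ge30$, some clone on $q$ states has this property on all minor-closed classes that contain the planar graphs.
\end{itemize}
This is Theorem~\ref{thm:main}. The clones are finitely generated, and the same clone serves for tables, formulas, and circuits. The number of states does not depend on $L$, although the arity of the generators does.

Assuming $\PT\ne\NP$, we obtain problems of intermediate complexity, so both of Kosub's dichotomies fail from ten states on. Under the same assumption there is no computable criterion for tractability (Corollary~\ref{cor:ladner}). For tables, his boundary between network classes survives with a different meaning. On $30$ or more states, a minor-closed class supports all of $\NP$ if it contains the planar graphs, and only tractable problems otherwise (Corollary~\ref{cor:networks}).

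The difficulty lies in the upper bound. Any vertex can be read by any number of others, so a gadget that constrains its inputs can be copied at will. This tends to make the problem $\NP$-hard. We avoid it by letting a state carry a color and a bit along the same wire. A feedback cycle can prevent a fixed point by flipping the bit, but the same cycle then has a color of its own to choose. Our functions use this freedom to repair every wiring that is not a rectangular grid. On a grid, they simulate a verifier for $L$.

\medskip\noindent
{\em Related work.}
The later classifications in Kosub's framework that we know of are boolean. Homan and Kosub \cite{homan} treat the counting of fixed points. Drobyshev and Bokov \cite{drobyshev} treat attractors of each fixed period at least two. Networks built from a finite set of gates over larger alphabets are studied by R\'{\i}os-Wilson and Theyssier \cite{rios}, with an emphasis on simulation and universality. For a single equation over a finite algebra, Idziak, Kawa{\l}ek, and Krzaczkowski \cite{idziak} give examples of intermediate complexity. They assume the Exponential Time Hypothesis and a lower-bound hypothesis for modular circuits.

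Our overall plan comes from Feder and Vardi \cite{feder}. They used oblivious machines and grids to show that certain logics slightly beyond constraint satisfaction capture $\NP$, and then appealed to Ladner's theorem \cite{ladner}. We also use Rivest's algorithm for decision lists \cite{rivest} and backtracking with an extension test in the manner of Read and Tarjan \cite{read}. Our extension test is the pruning procedure familiar from end components of Markov decision processes \cite{dealfaro}. The tractable half of Corollary~\ref{cor:networks} is Kosub's argument.

\section{The Dynamical Systems Framework}

We use the model of \cite{kosub}. Let $D$ be a finite set of {\em states}. A {\em dynamical system} over $D$ consists of a simple undirected graph $G=(V,E)$, its {\em network}, and a {\em local transition function} $f_v$ for each $v\in V$. The arguments of $f_v$ are the states of $v$ and of its neighbors, and its value is a state. Arguments may be fictive.

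A {\em configuration} assigns a state $x_v$ to every vertex. It is a {\em fixed point} if every $f_v$ evaluates to $x_v$ on it. This notion does not involve an update schedule, so we do not introduce one.

\section{The Analysis Framework}

{\em Clones.}
A {\em clone} on $D$ is a set of functions $D^n\to D$, $n\ge1$, that contains the projections and is closed under composition. The clones on $\{0,1\}$ are the Post classes. A {\em basis} is a generating set. A member of a clone can be given by its lookup table (T), or by a formula (F) or circuit (C) over a fixed finite basis.

\medskip\noindent
{\em Graph minor classes.}
We write $\All$ for the class of all graphs. We need two facts due to Robertson and Seymour. Membership in a minor-closed class is decidable in polynomial time \cite{rs13,rs20}. A minor-closed class that omits some planar graph has bounded treewidth \cite{rs5}.

\medskip\noindent
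{\em Reductions.}
A problem is {\em tractable} if it is solvable in polynomial time. We call a problem {\em equivalent} to a language $L$ if $L$ has a polynomial-time many-one reduction to it and it has a polynomial-time Turing reduction to $L$. Ladner's theorem \cite{ladner} states that if $\PT\ne\NP$, then some language in $\NP\setminus\PT$ is not $\NP$-hard, even under Turing reductions.

\section{Degrees of Complexity for Fixed-Point Existence}

For a clone $\F$, a graph class $\G$, and $X\in\{\mathrm T,\mathrm F,\mathrm C\}$, consider the following problem.

\medskip\noindent
\begin{tabular}{p{.14\linewidth}p{.78\linewidth}}
\textsl{Problem:} & $\FP_X(\F,\G)$\\
\textsl{Input:} & A dynamical system with network in $\G$ and local transition functions in $\F$, given in representation $X$\\
\textsl{Question:} & Is some configuration a fixed point?
\end{tabular}

\medskip\noindent
For the clones constructed below and minor-closed $\G$, valid inputs can be recognized in polynomial time (see Proposition~\ref{prop:tables}). It therefore makes no difference whether validity is promised or checked.

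\begin{theorem}\label{thm:main}
Let $L\subseteq\{0,1\}^*$ be in $\NP$.
\begin{enumerate}
\item For every $q\ge10$ there is a clone $\F$ on $q$ states, with a basis of three functions, such that $\FP_X(\F,\All)$ is equivalent to $L$ for each $X\in\{\mathrm T,\mathrm F,\mathrm C\}$.
\item For every $q\ge30$ there is a clone $\F$ on $q$ states, with a basis of five functions, such that $\FP_X(\F,\G)$ is equivalent to $L$ for each $X\in\{\mathrm T,\mathrm F,\mathrm C\}$ and each minor-closed class $\G$ containing all planar graphs.
\end{enumerate}
The bases can be computed from $q$ and a verifier for $L$ with a given polynomial time bound.
\end{theorem}

The proof is assembled at the end of this section. We first construct the clones, then reduce their fixed-point problems to $L$, and finally give the reduction from $L$.

\subsection{The Local Transition Functions}

{\em A machine for $L$.}
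The {\em code} of $w\in\{0,1\}^*$ is obtained by replacing $0$ by $100$ and $1$ by $010$, and appending $001$. We fix a deterministic one-tape Turing machine $M$ that works on the squares $1,2,\dots$ and starts on square $1$. Initially square $i$ holds a pair of bits $(\xi_i,\eta_i)$, where $\xi$ and $\eta$ are arbitrary infinite sequences.

The machine first moves right, one square per step, and inspects $\xi$ triple by triple. It completes the $i$-th triple at time $3i$, standing on square $3i+1$. It continues if this triple is $100$ or $010$, rejects if it is $000$, and accepts if it has at least two ones. If the triple is $001$, then $M$ has read the code of a word $w$. It then runs a verifier for $L$ on $w$, with a prefix of $\eta$ as certificate.

We make this last phase oblivious in the usual way: $M$ marks off a work zone and simulates a prescribed polynomial number of steps, each by a full sweep of the zone. Thus $M$ halts at a time $t(w)$ on a square $k(w)$. These numbers depend only on $w$ and are polynomially bounded, so they can be computed by running $M$. Whatever follows the code of $w$ in $\xi$, the machine accepts for some $\eta$ if and only if $w\in L$. A halted configuration is repeated forever.

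Let $\Gamma$ consist of the tape symbols and the pairs of a machine state and a tape symbol. The {\em tableau} of a run has as its entry $T(i,j)\in\Gamma$, for $i,j\ge1$, the content of square $i-j+1$ at time $j-1$, together with the machine state if the head is there. Squares with index at most $0$ are blank. Put $T(i,j)=\bot$ for $i\le0$. There is a fixed map $\delta:(\Gamma\cup\{\bot\})^3\to\Gamma$, which reads $\bot$ as a blank, such that
\[
T(i,j)=\delta\bigl(T(i-2,j-1),T(i-1,j-1),T(i,j-1)\bigr)\qquad(i\ge1,\ j\ge2).
\]
A head on square $k$ at time $t$ appears at position $(k+t,t+1)$. Neither coordinate of this position ever decreases.

\medskip\noindent
{\em Three relations on five colors.}
The set of {\em colors} is
\[
C=\Delta\cup\{\star\},\qquad\text{where }\Delta=\{0,1,\#,\bullet\}.
\]
Choose $\ell\ge3$ and encode the letters of $\Gamma$ by distinct words in $\{0,1\}^{\ell-2}\,0\,\bullet$. Encode $\bot$ by $\#^\ell$. Put $e_1=(1,0)$, $e_2=(0,1)$, and
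\[
W=\{(i,j)\mid i,j\ge0,\ 1\le i+j\le3\ell\}.
\]
A {\em view} is a tuple $y\in C^W$. One should think of $y_{(i,j)}$ as the color seen $i$ steps to the left and $j$ steps down in a grid.

Let $y\in\Delta^W$ and $\lambda\in\{0,1\}$. With the convention $y_{(0,0)}=\bullet$, form the words
\[
Y_{d,j}=y_{(d\ell+\ell-1,j)}\cdots y_{(d\ell+1,j)}\,y_{(d\ell,j)}.
\]
The view $y$ is {\em $\lambda$-legal with entry} $\sigma\in\Gamma$ if $Y_{0,0}$ encodes $\sigma$, the words $Y_{1,0},Y_{0,1},Y_{1,1},Y_{2,1}$ encode elements $\sigma',\tau_0,\tau_1,\tau_2$ of $\Gamma\cup\{\bot\}$, respectively, and one of the following holds:
\begin{itemize}
\item $\tau_0\ne\bot$ and $\sigma=\delta(\tau_2,\tau_1,\tau_0)$;
\item $\tau_0=\bot$ and $\sigma$ is a pair of bits whose first bit is at most $\lambda$, carrying the initial machine state if $\sigma'=\bot$ and no machine state otherwise.
\end{itemize}

The {\em echo triples} are
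\[
(\#,0,1),\quad(\#,1,1),\quad(\bullet,\#,0),\quad(\bullet,1,c)\ \text{ for }c\in\Delta.
\]
A triple in $\Delta^3$ is {\em regular} if it starts with $0$ or $1$, or is an echo triple, or is one of
\[
(\#,\#,\#),\quad(\bullet,0,\bullet),\quad(\bullet,0,\#).
\]
A view $y\in\Delta^W$ {\em $\lambda$-permits} the color $c$ in each of the following cases:
\begin{itemize}
\item $c=0$;
\item $c=1$ and $y$ is not identically $0$;
\item $(c,y_{e_1},y_{e_2})$ is an echo triple;
\item $c=\bullet$ and $y$ is $\lambda$-legal.
\end{itemize}
A view $y\in\Delta^W$ is a {\em $\lambda$-alarm} in each of the following cases:
\begin{itemize}
\item[(A1)] $(y_p,y_{p+e_1},y_{p+e_2})$ is not regular for some $p$ with $p,p+e_1,p+e_2\in W$;
\item[(A2)] $y_{(1,0)}=y_{(0,1)}=0$ and $y_{(1,1)}=y_{(2,1)}=\#$;
\item[(A3)] $y$ is $\lambda$-legal and its entry carries the accepting state.
\end{itemize}
For $c\in C$ and $y\in C^W$, the relation $R_\lambda(c;y)$ holds exactly in these cases:
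\begin{itemize}
\item[(R1)] some but not all coordinates of $y$ are $\star$;
\item[(R2)] all coordinates of $y$ are $\star$, and $c=\star$;
\item[(R3)] $y\in\Delta^W$ and $y$ is a $\lambda$-alarm;
\item[(R4)] $y\in\Delta^W$ and $y$ $\lambda$-permits $c$.
\end{itemize}
Note that $R_0\subseteq R_1$. The third relation is binary:
\[
\Rr(c;y)\iff\bigl(c\in\{\star,0\}\text{ and }y\ne c\bigr)\text{ or }\bigl(c\in\{1,\#\}\text{ and }y=\star\bigr).
\]
Note that $\Rr(c;c)$ never holds.

\medskip\noindent
{\em The clones.}
Let $D_{10}=C\times\{0,1\}$. For $x=(c,\beta)$ put $\col x=\aux x=c$ and $\bit x=\beta$. Let $D_{30}$ consist of $D_{10}$ and twenty further states $[c,c']$ with $c\ne c'$. Such a state has $\col=c$, $\aux=c'$, and $\bit=0$. We also write $[c,c]$ for $(c,0)$. For $R\in\{R_0,R_1,\Rr\}$ define
\[
g_R(x,x_1,\dots,x_k)=
\begin{cases}
(\col x,\,0)&\text{if }R(\col x;\col x_1,\dots,\col x_k),\\
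(\col x,\,1-\bit x)&\text{otherwise.}
\end{cases}
\]
Further define $\pack(x,x')=[\col x,\col x']$ and $\unpack(x)=(\aux x,0)$.

The {\em small clone} is generated by the three functions $g_R$ on $D_{10}$. The {\em large clone} is generated by all five functions on $D_{30}$. To reach a given domain size $q$, add states on which $\col$, $\aux$, and $\bit$ are $0$, and keep the same definitions. From now on $\F$ is either clone, with or without added states.

\subsection{From Dynamical Systems to Coloring Problems}

Each variable $x$ has the {\em slots} $\col x$ and $\aux x$. For the small clone we use only the first of them. By induction on formulas, each slot of the value of a formula is a copy of one fixed slot of one variable.

By following first arguments, we can write every formula as
\[
f=g_{Q_1}(g_{Q_2}(\cdots g_{Q_m}(\kappa,\dots)\cdots,\dots),\dots),\qquad m\ge0.
\]
Here the {\em core} $\kappa$ is a variable or begins with $\pack$ or $\unpack$. In the latter two cases $\bit\kappa=0$. Let $s$ be the slot that supplies $\col\kappa$. The $j$-th displayed gate evaluates a {\em test} $\rho_j=Q_j(s;s_1,\dots,s_k)$ on slots. If $m\ge1$, then $f$ has its values in $D_{10}$, $\col f=\col\kappa$, and modulo $2$ we have
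\begin{equation}\label{eq:normal}
\bit f=
\begin{cases}
j-1&\text{if $\rho_j$ is the first test that holds},\\
\bit\kappa+m&\text{if no test holds.}
\end{cases}
\end{equation}
The source slots and the tests can be read off a circuit in polynomial time.

\begin{proposition}\label{prop:tables}
Given the lookup table of a function $f$, one can decide in polynomial time whether $f\in\F$, and if so compute a formula for $f$.
\end{proposition}

\begin{proof}
As a function, a core is a variable or, in the large clone, has the form $[s,s']$ for two slots. Each of these polynomially many functions has a formula of constant size. Try each of them as $\kappa$. If $f=\kappa$, we are done. Otherwise check that $f$ has its values in $D_{10}$ and that $\col f=\col\kappa$.

Since $W$ is fixed, there are polynomially many tests whose first slot supplies $\col\kappa$. We apply Rivest's greedy method \cite{rivest}. Let $Z$ be the set of all rows of the table. While some test holds on a nonempty subset of $Z$ and $\bit f$ is constant on that subset, record the test and the constant, and remove the subset from $Z$. At the end, check that $\bit f+\bit\kappa$ is constant modulo $2$ on $Z$.

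Suppose $f$ has the form (\ref{eq:normal}) with core $\kappa$. Then no $\rho_j$ holds anywhere on the final set $Z$, because the first one that did would allow another round. So the check succeeds. Conversely, if the check succeeds, nest the gates of the recorded tests in their order. Insert gates with the false test $\Rr(s;s)$ to obtain the required parities in (\ref{eq:normal}) and to ensure $m\ge1$. The resulting formula computes $f$.
\end{proof}

A {\em rule system} is a finite set of {\em agents}, each of which owns a set of {\em rules}. A rule of $v$ has the form $R(v;v_1,\dots,v_k)$, where $R\in\{R_0,R_1,\Rr\}$. The agents $v_i$ are its {\em ports}. They need not be distinct from each other or from $v$. An agent without rules is {\em free}. A {\em solution} colors the agents so that each agent that is not free satisfies {\em at least one} of its rules.

\begin{proposition}\label{prop:rules}
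From a dynamical system whose functions are circuits over the basis of $\F$, one can compute in polynomial time a rule system that is solvable if and only if the dynamical system has a fixed point.
\end{proposition}

\begin{proof}
Split the fixed-point equations into slot equations and bit equations. The slot equations equate each slot with one specified slot. They form a digraph of out-degree one. Its weakly connected components will be the agents, and each of them contains exactly one cycle. The solutions of the slot equations are exactly the colorings of the agents.

Fix such a coloring. Let $m_v$ be the number of tests of $f_v$. If the core of $f_v$ is not a variable, the bit equation of $v$ prescribes a constant. Otherwise the core is the variable of some vertex $\pi(v)$, and the equation reads $\bit x_v=\varphi_v(\bit x_{\pi(v)})$. By (\ref{eq:normal}), $\varphi_v$ is constant if a test of $f_v$ holds, and it adds $m_v$ modulo $2$ otherwise. Hence the bit equations are solvable if and only if, on each cycle of the partial map $\pi$, some test holds or the sum of the $m_v$ is even.

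The $\col$-slots along a cycle of $\pi$ form a cycle of the slot digraph. They therefore belong to one agent, and this agent is the first argument of every test on the cycle. Different cycles of $\pi$ give different agents. If the sum of the $m_v$ on a cycle is odd, give its agent all tests on the cycle as rules. All other agents are free. A fixed point now yields a solution of the rule system.

Conversely, a solution of the rule system yields a solution of the slot and bit equations. Choose it so that the bit is $0$ on each cycle of $\pi$ on which all $m_v$ vanish. A vertex with bit $1$ then either has $m_v\ge1$ or copies such a vertex through a chain of projections. In the large clone, its two slots therefore agree. So the slots and the bit of every vertex describe a state of $D_{10}$ or $D_{30}$, according to the clone. This set is closed under the basis, and its states are determined by their slots and bit. The configuration is thus a fixed point.
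\end{proof}

The {\em digraph} of a rule system has an arc from each agent to each port of each of its rules. A strongly connected component is {\em terminal} if no arc leaves it. The following two properties are immediate from the definitions.
\begin{itemize}
\item[(C)] An $R_\lambda$-rule holds whenever its owner and one of its ports have the same color from $\{\star,0,1\}$.
\item[(E)] Given the color of one port of a rule, the owner has a color that satisfies the rule whatever the other ports show. For $R_\lambda$, answer $\star$ with $\star$ and every other color with $0$. For $\Rr$, answer $\star$ with $0$ and every other color with $\star$.
\end{itemize}
Suppose that some agents are colored, and that each of them is free or satisfies a rule however the remaining agents are colored. If every agent has a path to a colored one, then repeated use of (E) produces a solution. We call this {\em extending} the coloring.

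A {\em block} is a nonempty set of agents with one chosen rule for each, such that all ports of the chosen rules lie in the set and the digraph of these rules is strongly connected. A block is itself a rule system.

\begin{proposition}\label{prop:blocks}
A rule system is solvable if and only if each terminal component is a single free agent or contains a solvable block.
\end{proposition}

\begin{proof}
For $(\Rightarrow)$, take a terminal component that is not a single free agent. All its agents have rules, and we choose a satisfied rule for each. A terminal component of the digraph of the chosen rules is a solvable block.

For $(\Leftarrow)$, color the free agents arbitrarily, solve one block in each other terminal component, and extend.
\end{proof}

\subsection{Blocks without a Solution}

Within a block, an agent is a {\em root} if its rule uses $\Rr$, and a {\em cell of type $\lambda$} if its rule uses $R_\lambda$. For a cell $u$ and $p\in W$, let $u[p]$ be the port with index $p$. The words ``legal'', ``permits'', and ``alarm'', applied to the view of a cell, refer to the type of that cell.

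The {\em grid} of width $m\ge1$ and height $h\ge1$ has one root $r$ and the cells $(i,j)$ with $1\le i\le m$ and $1\le j\le h$, of arbitrary types. The port $u[p]$ is $u-p$ if this is a cell, and $r$ otherwise. The port of $r$ is $(m,h)$. A single root that is its own port is the {\em trivial grid}, which is unsolvable. Grids are blocks. They can be recognized in polynomial time by following the ports $e_1$ and $e_2$, starting from the port of the root.

\begin{theorem}\label{thm:grid}
Every unsolvable block is isomorphic to a grid.
\end{theorem}

We prepare the proof with two propositions. Call a block {\em rooted} if it has exactly one root and no directed cycle, not even a loop, consisting of cells.

\begin{proposition}\label{prop:rooted}
Every block that is not rooted is solvable.
\end{proposition}

\begin{proof}
If there is a cycle of cells, color it $\star$ and extend, using (C). Assume there is none. Then the block has a root, and hence at least two. For a cell $x$, let $\Rt(x)$ be the nonempty set of roots that can be reached from $x$ through cells only. For a root $r$ put $\Rt(r)=\{r\}$.

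We choose agents $v,x_1,x_2$ and distinct roots $r_1,r_2$ with $\Rt(x_i)=\{r_i\}$.
\begin{enumerate}
\item Suppose some cell $v$ has $|\Rt(v)|\ge2$. By acyclicity we can choose $v$ so that $\Rt$ is a singleton at each of its ports. Take two ports $x_1,x_2$ of $v$ with different singletons.
\item Otherwise let $v=x_1=r_1$ be a root and let $x_2$ be its port. Then $r_2\ne r_1$, since otherwise no second root could be reached from $v$.
\end{enumerate}
In both cases the rule of $v$ holds as soon as $x_1$ has color $\star$ and $x_2$ does not.

For each agent other than $v$, choose as its {\em parent} a port that is closer to $v$. The parent path from $x_i$ reaches $r_i$ through cells other than $v$; in the first case this uses acyclicity. Give $v$ one of the colors $\star$ and $1$. Let every other cell copy its parent, and let every other root take the color in $\{\star,1\}$ that its parent does not have. Then all rules hold except possibly that of $v$, and $x_i$ has the color of $r_i$. Choose the color of $v$ so that $r_1$ receives $\star$. If $r_2$ receives $1$, we are done.

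Suppose both receive $\star$. We may assume that $r_2$ is not on the parent path from $r_1$, by exchanging the indices in the first case if necessary. The port of $r_2$ has color $1$, so $r_2$ may take color $0$ instead. Make this change, and recolor the descendants of $r_2$ in the parent tree according to (E). All agents other than $v$ still satisfy their rules. Now $x_2$ has color $0$, while $x_1$ has kept $\star$.
\end{proof}

A {\em labeling} of a rooted block is a coloring in which the root has color $1$ or $\#$, all cells have colors in $\Delta$, and the view of each cell permits its color.

\begin{proposition}\label{prop:alarm}
A rooted block is solvable if and only if, in some labeling, the view of some cell is an alarm.
\end{proposition}

\begin{proof}
Both conditions fail if there are no cells. Otherwise the port $z$ of the root is a cell, and every cell can be reached from $z$ through cells. Say that a cell is {\em below} a different cell $u$ if it can be reached from $u$ through cells.

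For $(\Rightarrow)$, take a solution. The all-zero view is not an alarm and permits only $0$, and the all-$\star$ view forces $\star$. If the root had color $0$ or $\star$, then by induction every cell would have the same color, and the rule of the root would fail. So the root has color $1$ or $\#$, and $z$ has color $\star$. In particular (R4) fails at $z$. Choose a cell $u$ such that (R4) fails at $u$ but holds at all cells below $u$. The view of $u$ lies in $\Delta^W$, so it is an alarm. Keep the colors of the root and of the cells below $u$, and give all other cells color $0$. This is a labeling with an alarm at $u$.

For $(\Leftarrow)$, take a labeling with an alarm at $u$. Recolor with $\star$ the cell $u$ and every cell that has $u$ below it. The view of $u$ is unchanged, so $u$ satisfies (R3). The other recolored cells satisfy their rules by (C). The remaining cells keep their views and satisfy (R4). Finally, $z$ has color $\star$, so the rule of the root holds.
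\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
By the two propositions, the block is rooted and no labeling has an alarm. Let $r$ be the root and $z$ its port. We may assume that $z$ is a cell. Put $a(u)=u[e_1]$ and $b(u)=u[e_2]$ for cells $u$, and $a(r)=b(r)=r$. We first prove that for every cell $u$,
\begin{equation}\label{eq:ports}
u[p+e_1]=a(u[p]),\qquad u[p+e_2]=b(u[p])
\end{equation}
whenever $p,p+e_1,p+e_2\in W$. Write $w=u[p]$, $w_a=u[p+e_1]$, and $w_b=u[p+e_2]$. By (A1), the colors of $(w,w_a,w_b)$ form a regular triple in every labeling.

If $w=r$, give the root $\#$ and all cells $0$. The triple must be $(\#,\#,\#)$, so $w_a=w_b=r$.

Let $w$ be a cell. Then $a(w)$ and $b(w)$ differ from $w$. In the following labelings, every agent not mentioned has color $1$.
\begin{enumerate}
\item Give $w$ color $\bullet$. No regular triple starts with $(\bullet,\bullet)$, so $w_a\ne w$. This argument applies to every cell $u$, so no cell has all its ports equal to one cell. Consequently, giving color $0$ to a single cell never prevents another cell from having color $1$.
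\item Give $w$ color $\#$. The triple $(\#,1,\#)$ is not regular, so $w_b\ne w$.
\item Suppose $w_a\ne a(w)$. Give $w$ color $\bullet$, and give $w_a$ color $0$ if it is a cell and $\#$ if it is the root. This is a labeling because $a(w)$ has color $1$. The triple is $(\bullet,0,c)$ with $c\in\{0,1\}$, or $(\bullet,\#,c)$ with $c\in\{1,\#\}$. None of these is regular. Hence $w_a=a(w)$.
\item Suppose $w_b\ne b(w)$. If $w_b$ is a cell, give $w$ color $\#$ and $w_b$ color $0$, which produces a triple $(\#,c,0)$. Otherwise $w_b=r$ and $b(w)$ is a cell. If $a(w)$ is also a cell, give $w$ and $r$ color $\#$, which produces $(\#,1,\#)$. If $a(w)=r$, give $w,r,b(w)$ the colors $\bullet,\#,0$, which produces $(\bullet,\#,\#)$. In each case $(w,a(w),b(w))$ shows an echo triple, so we have a labeling, but the triple produced is not regular. Hence $w_b=b(w)$.
\end{enumerate}
This proves (\ref{eq:ports}). It follows that $ab(u)=u[(1,1)]=ba(u)$, so $a$ and $b$ commute, and that $u[(i,j)]=a^ib^j(u)$ for all $(i,j)\in W$.

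If $a(u)$ and $b(u)$ are cells, then so is $ab(u)$. Otherwise the labeling with root $\#$ and all cells $0$ would produce the alarm (A2) at $u$.

Let $m$ and $h$ be least with $a^m(z)=r$ and $b^h(z)=r$. By the preceding paragraph and induction on $i+j$, the agent $a^ib^j(z)$ is a cell when $i<m$ and $j<h$. By commutativity it is $r$ in all other cases. The cell $a^ib^j(z)$ reaches $r$ after exactly $m-i$ applications of $a$, and after exactly $h-j$ applications of $b$. So these cells are pairwise distinct. By strong connectivity there are no others. The map $a^ib^j(z)\mapsto(m-i,h-j)$ is the required isomorphism.
\end{proof}

\begin{proposition}\label{prop:language}
The solvability of a grid can be decided in polynomial time with at most one query to $L$. Conversely, from a word $w$ one can compute in polynomial time a nontrivial grid that is solvable if and only if $w\in L$.
\end{proposition}

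\begin{proof}
Consider a grid of width $m$ and height $h$, and put $n=\lfloor m/\ell\rfloor$. Let $\lambda_i$ be the type of the cell $(\ell i,1)$ for $i\le n$, and let $\lambda_i=0$ for $i>n$. We claim that the grid is solvable if and only if
\begin{itemize}
\item[$(*)$] for some $\eta$ and some $\xi$ with $\xi_i\le\lambda_i$ for all $i$, the tableau has an accepting entry $T(i,j)$ with $i\le n$ and $j\le h$.
\end{itemize}
We use Proposition~\ref{prop:alarm}. Define $a$ and $b$ as above. Every labeling has the following two properties, by the list of echo triples.
\begin{itemize}
\item[(L1)] If $v$ and $a(v)$ both have color $\#$, then $v$ is the root.
\item[(L2)] If $v$ has color $\bullet$ and $a(v)$ has color $0$, then $v$ is a cell with a legal view.
\end{itemize}
Moreover, the colors of $(v,a(v),b(v))$ form a regular triple for every agent $v$. Since grids satisfy (\ref{eq:ports}), the alarm (A1) never occurs. If (A2) occurred at $u$, then $u[(1,1)]$ would be the root by (L1). Then $a(u)$ or $b(u)$ would be the root too, and would have color $\#$ rather than $0$. So only (A3) can occur.

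Suppose the cell $(x,j)$ has a legal view. Consider one of its words $Y_{1,0},Y_{0,1},Y_{1,1},Y_{2,1}$. If the word encodes $\bot$, then the port at its right end is the root, by (L1). If it encodes a letter of $\Gamma$, then by (L2) this port is a cell with a legal view, and the entry of that view is this letter. If $Y_{1,0}$ encodes $\bot$, then $x\le\ell$ and the root has color $\#$. As $Y_{0,0}$ contains no $\#$, we get $x=\ell$ in this case.

By induction, $x=\ell i$ for some $i\le n$, and all cells $(\ell i',j')$ with $i'\le i$ and $j'\le j$ have legal views. Their entries in the first row form the beginning of an initial configuration with $\xi_{i'}\le\lambda_{i'}$. Their other entries obey the recurrence for $T$. Continue $\xi$ and $\eta$ by zeros. Then the entry at $(x,j)$ is $T(i,j)$, so an alarm (A3) implies $(*)$.

Conversely, assume $(*)$. Write the encodings of $T(1,j),\dots,T(n,j)$ into the first $\ell n$ cells of each row $j$. Give all other cells color $0$ and the root color $\#$. Every cell of color $\bullet$ has a legal view. Every cell of color $1$ sees $\bullet$ or $\#$ within $\ell$ steps to its left. So this is a labeling, and it has an alarm (A3). The claim is proved.

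To decide $(*)$, let the $i$-th triple of $\lambda$ be the first that is neither $100$ nor $010$. If $\xi\le\lambda$ differs from $\lambda$ in an earlier triple, then $M$ rejects. There are three cases.
\begin{itemize}
\item The triple is $000$. Then $(*)$ fails.
\item The triple has at least two ones. Every run that has not rejected earlier has its head at position $(6i+1,3i+1)$ at time $3i$, and the run with $\xi=\lambda$ accepts there. The coordinates of the head never decrease. So $(*)$ holds exactly when $6i+1\le n$ and $3i+1\le h$.
\item The triple is $001$. Then $\lambda$ begins with the code of a word $w$, and so does every $\xi\le\lambda$ on which $M$ can accept. So $(*)$ holds exactly when $w\in L$, $k(w)+t(w)\le n$, and $t(w)+1\le h$.
\end{itemize}
This proves the first statement. For the second, take $m=\ell(k(w)+t(w))$ and $h=t(w)+1$. Choose the types so that $\lambda$ is the code of $w$ followed by zeros.
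\end{proof}

\subsection{The Two Reductions}

{\em Reducing fixed-point existence to $L$.}
A component can contain exponentially many blocks, so we cannot inspect them all. We show that a component with many blocks always contains a solvable one.

Call a rule system {\em reduced} if no agent owns an $R_0$-rule and an $R_1$-rule with the same tuple of ports. Since $R_0\subseteq R_1$, deleting the first of two such rules does not change the solutions.

\begin{proposition}\label{prop:count}
Let $K$ be a terminal component of a reduced rule system, and let its agents own $N$ rules in total. If no block in $K$ is solvable, then $K$ contains at most $N^2$ blocks.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:grid}, all blocks in $K$ are grids. It suffices to show that a block is determined by the rule of its root $r$ and the rule of the port $z$ of $r$, where a rule includes the name of its owner. This is clear for trivial grids. Let $B$ and $B'$ be nontrivial grids that share these two rules, with maps $a,b$ and $a',b'$, respectively.

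We show that every cell $w$ of $B$ is a cell of $B'$, and that $a'(w)=a(w)$ and $b'(w)=b(w)$. Write $w=a^ib^j(z)$ and use induction on $i+j$. The case $w=z$ holds by assumption. Otherwise $w=u[p]$ in $B$, where $p\in\{e_1,e_2\}$ and $u$ is a cell already treated. So $w$ belongs to $B'$, and it is a cell there because $w\ne r$.

Make a hybrid choice of rules on the agents of $B$ and $B'$. Use the rules of $B$ on all its agents except $w$, and use the rules of $B'$ on the others. Every terminal component of this choice is a block in $K$, hence a grid. It therefore contains $r$, the only agent with an $\Rr$-rule. Thus the agents reachable from $r$ form a grid $H$.

The grid $H$ contains $u$ and $w$, because a path of $a$- and $b$-steps from $z$ to $u$ in $B$ avoids $w$. The cell $u$ has the same ports in $H$ as in $B$. Applying (\ref{eq:ports}) in both grids gives
\[
a'(w)=u[p+e_1]=a(w),\qquad b'(w)=u[p+e_2]=b(w).
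\]
This completes the induction. Hence $B$ and $B'$ have the same cells with the same ports. The types also agree, since the system is reduced.
\end{proof}

\begin{proposition}\label{prop:list}
The blocks that contain a given agent $v$ can be listed with polynomial delay.
\end{proposition}

\begin{proof}
We choose rules by backtracking. At each node of the search tree, take the least agent that has no chosen rule and is either $v$ or a port of a chosen rule, and branch over its rules. Enter a node only if its choices extend to a block containing $v$. At a leaf, the agents with chosen rules are closed under taking ports, so they form the whole block. Each block containing $v$ appears at exactly one leaf, and the depth is at most the number of agents. It remains to test extendability in polynomial time.

For each agent with a chosen rule, discard its other rules. Then repeat the following until nothing changes. Delete each agent that has no rule left or has no path to $v$. Delete the rules of deleted agents and all rules with a deleted port.

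No agent or rule of a block that contains $v$ and extends the choices is ever deleted. So $v$ survives if such a block exists. Conversely, suppose $v$ survives. Choose any remaining rule for $v$. For every other survivor, choose a remaining rule with a port closer to $v$. The agents now reachable from $v$ form a block. This block extends the earlier choices, because their owners are reachable from $v$ along those choices and had no other rules left.
\end{proof}

\begin{theorem}\label{thm:upper}
For both clones and each $X\in\{\mathrm T,\mathrm F,\mathrm C\}$, the problem $\FP_X(\F,\All)$ can be solved in polynomial time with an oracle for $L$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:tables} and~\ref{prop:rules}, we may start from a reduced rule system. By Proposition~\ref{prop:blocks}, it suffices to decide whether a terminal component $K$ with $N\ge1$ rules contains a solvable block.

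For each agent of $K$, list the blocks containing it by Proposition~\ref{prop:list}. Stop as soon as more than $N^2$ different blocks have appeared. If this happens, the answer is positive by Proposition~\ref{prop:count}. Otherwise we know all blocks in $K$. If one of them is not a grid, the answer is positive by Theorem~\ref{thm:grid}. If all are grids, apply Proposition~\ref{prop:language} to each.
\end{proof}

\noindent
{\em Reducing $L$ to fixed-point existence.}
To keep lookup tables small, we need networks of bounded degree.

\begin{theorem}\label{thm:lower}
For each $X\in\{\mathrm T,\mathrm F,\mathrm C\}$, there is a polynomial-time many-one reduction from $L$ to $\FP_X(\F,\All)$ that produces networks of bounded degree. For the large clone, these networks can also be made planar.
\end{theorem}

\begin{proof}
Given $w$, take the grid of Proposition~\ref{prop:language} and create a vertex for each agent. For each cell add a relay vertex. Arrange the relays in a path starting at the root, and let each relay copy its predecessor. An agent with the rule $R(v;v_1,\dots,v_k)$ receives the function $g_R(x_v,x_{v_1},\dots,x_{v_k})$, except that a cell reads its own relay in place of the root. Join two distinct vertices if one reads the other. The degree is bounded in terms of $|W|$, so all three representations can be computed in polynomial time.

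The equation of an agent holds exactly when its state has the form $(c,0)$ and its rule is satisfied. The equations of the relays make them show the color of the root. So a fixed point exists if and only if the grid is solvable, that is, if and only if $w\in L$.

For the large clone, draw a wire from $s$ to $v$ whenever $v$ reads $s\ne v$. Choose the drawing to have polynomially many crossings, each involving exactly two wires. The crossings cut the wires into segments. Put a new vertex on each crossing and inside each segment. The resulting graph is simple, planar, and of bounded degree.

The vertex on the first segment of a wire copies $s$, and $v$ reads the vertex on the last segment in place of $s$. Consider a crossing whose incoming segments have the states $x$ and $x'$. The crossing vertex computes $x''=\pack(x,x')$. The next segment of the first wire copies $x''$, and the next segment of the second wire computes $\unpack(x'')$.

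In a fixed point, $\col$ is constant on the segments of each wire. So the colors of the agents solve the grid. Conversely, take a solution of the grid. Each wire then has a color, namely that of its source, where relays have the color of the root. Give an agent of color $c$ the state $(c,0)$. Give a crossing of wires with colors $c,c'$ the state $[c,c']$, and give the $\unpack$-vertex after it the state $(c',0)$. All other vertices copy one of these along an acyclic chain, which determines their states. The result is a fixed point.
\end{proof}

\noindent
{\em Assembling the results.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first statement take the small clone, and for the second the large clone, each on $q$ states. Theorem~\ref{thm:upper} reduces the fixed-point problem to $L$ on all networks, and hence on every minor-closed class. Theorem~\ref{thm:lower} gives the reductions from $L$. The machine $M$, the three relations, and the bases are obtained effectively from the verifier and its time bound.
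\end{proof}

\begin{corollary}\label{cor:networks}
Let $q\ge30$ and let $\G$ be closed under taking minors. If $\G$ contains all planar graphs, then every language in $\NP$ is equivalent to $\FP_{\mathrm T}(\F,\G)$ for some finitely generated clone $\F$ on $q$ states. Otherwise $\FP_{\mathrm T}(\F,\G)$ is tractable on valid inputs for every clone $\F$ on a finite domain.
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:main}. For the second, Kosub's reduction \cite{kosub} works over any finite domain. Introduce a variable for each vertex $v$, ranging over the rows of its table in which the output equals the state of $v$. Require the rows of adjacent vertices to agree on their common arguments. The solutions of this binary constraint problem are the fixed points. Its constraint graph is the network, which has bounded treewidth, and its domains are no larger than the input. Such problems are solvable in polynomial time \cite{freuder}.
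\end{proof}

\begin{corollary}\label{cor:ladner}
Assume $\PT\ne\NP$. Let $q\ge10$ and $\G=\All$, or let $q\ge30$ and let $\G$ be a minor-closed class containing all planar graphs. Let $X\in\{\mathrm T,\mathrm F,\mathrm C\}$.
\begin{enumerate}
\item For some finitely generated clone $\F$ on $q$ states, $\FP_X(\F,\G)$ is neither tractable nor $\NP$-hard.
\item No algorithm decides, given a finite basis of a clone $\F$ on $q$ states, whether $\FP_X(\F,\G)$ is tractable. The same holds for $\NP$-hardness.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, apply Theorem~\ref{thm:main} to a language given by Ladner's theorem.

For the second, let $U$ be a Turing machine. Let $L_U$ consist of the satisfiable propositional formulas $\phi$ such that $U$ halts on the empty input within $|\phi|$ steps. A verifier for $L_U$ with a polynomial time bound is computable from $U$, and hence so is the basis of Theorem~\ref{thm:main}. If $U$ never halts, then $L_U$ is empty and the fixed-point problem is tractable. If $U$ halts, then $L_U$ differs from SAT in finitely many words and the problem is $\NP$-hard. Since $\PT\ne\NP$, deciding either property would decide the halting problem.
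\end{proof}

\section{Conclusion}

From ten states on, the fixed-point existence problems of finitely generated clones realize every polynomial-time Turing degree of $\NP$. From thirty states on, this already happens on planar networks. Unless $\PT=\NP$, the dichotomies of \cite{kosub} therefore do not extend to all finite domains, in any of the three representations. The failure does not depend on the existence of uncountably many clones, since three generators suffice.

We have not determined the least domain size at which the dichotomy fails. On unrestricted networks the sizes $3$ to $9$ remain open. On planar networks our construction leaves the sizes $3$ to $29$. For formulas and circuits, we have not treated the minor-closed classes that contain all stars but omit some planar graph.

\end{document}
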